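\documentclass{article}
\usepackage[authoryear,sort]{natbib}
\usepackage[paper=letterpaper,left=1.2in,right=1.2in,top=1.0in,bottom=1.0in]{geometry}
\usepackage{amsthm,amsmath,amssymb}
\usepackage[parfill]{parskip}
\usepackage[colorlinks,linkcolor=blue,urlcolor=blue,citecolor=blue]{hyperref}

\newcommand{\mba}{\mathbf{a}}
\newcommand{\mbg}{\mathbf{g}}
\newcommand{\mbr}{\mathbf{r}}
\newcommand{\mbu}{\mathbf{u}}
\newcommand{\mbv}{\mathbf{v}}
\newcommand{\mbw}{\mathbf{w}}
\newcommand{\mbx}{\mathbf{x}}
\newcommand{\mbI}{\mathbf{I}}
\newcommand{\mbmu}{\boldsymbol{\mu}}
\newcommand{\mbdelta}{\boldsymbol{\delta}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\ip}[2]{\left\langle #1,\, #2\right\rangle}
\newcommand{\keypoint}[1]{\textbf{#1}}

\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corr}{Corollary}
\newtheorem*{thmone}{Theorem 1}
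\newtheorem*{thmtwo}{Theorem 2}

\newcommand{\mainstatement}{%
Suppose that
\[
0<k<\frac{n}{10},\qquad\quad d\geq 13000\,k\log(3n),\qquad\quad B\geq 2 .
\]
Given that the leftover group has size $k$, the max-margin classifier satisfies
$Bw_z^*>w_y^*$ with probability at least $1-\frac{1}{3n}$.}

\newcommand{\thresholdstatement}{%
Let $0<k<n$ and $B>1$. Suppose that
\[
\eta:=\left|\frac{k}{n}-\frac{1-B^{-2}}{2}\right|>0,\qquad\quad
d\geq 330\,\eta^{-4}\,k\log(3n).
\]
Given that the leftover group has size $k$, with probability at least $1-\frac{1}{2n}$,
\[
Bw_z^*>w_y^*\quad\Longleftrightarrow\quad B^2\left(1-\frac{2k}{n}\right)>1 .
\]}

\title{\textbf{Look at the Nearest Point!\\ A Short Proof of Shortcut Learning due to Maximizing Margins}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A max-margin linear classifier can rank an unreliable shortcut above a feature that equals the label.
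\citet{puli2023} proved this in a linear perception task by comparing two constrained quadratic programs, one bounded with a dual certificate and the other with an explicit classifier.
Is either construction needed?
We give a proof that studies a single vector: the point closest to the origin in the convex hull of the signed samples.
If the stable feature won, this point would put at least $3/8$ of its weight on the few samples where the shortcut is wrong.
The noise in those samples would then make it too long to be the closest point.
The proof takes about a page, including its Gaussian tail bounds.
It gives the full theorem and also weakens a hypothesis: the scale of the shortcut, previously required to grow with the dimension, only has to be at least $2$.
\end{abstract}

\section{Introduction}

A \emph{shortcut} is a feature that predicts the label in the training data through a correlation that may vanish or reverse at test time \citep{geirhos2020}.
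A \emph{stable} feature keeps its relationship with the label.
In a perception task the stable feature determines the label, so a model gains no information from the shortcut.

\citet{puli2023} showed that margin maximization favors the shortcut anyway.
Their task has one coordinate equal to the label, one shortcut coordinate of scale $B$, and Gaussian noise in the other $d-2$ coordinates.
The shortcut is wrong on $k$ of the $n$ training samples.
Their main theorem says that when $k<n/10$, $d\gtrsim k\log n$, and $B\gtrsim\sqrt{d/k}$, the shortcut contributes more than the stable feature to the max-margin classifier.
The result covers $d<n$.
It also describes ordinary logistic regression, because on separable data gradient descent with a small enough step size converges in direction to the max-margin classifier \citep{soudry2018}.

Their proof divides classifiers into two sets, according to which feature contributes more, and estimates the smallest norm in each set.
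One estimate comes from a Lagrangian dual and a chosen dual point.
The other comes from a constructed classifier whose margins are controlled with Bernstein's inequality.
The argument uses eight lemmas and ends by tuning constants until the two estimates separate.
Can the conclusion be read from the max-margin classifier itself?

We show that it can.
The classifier is a positive multiple of a weighted average of the signed samples, and the balance between the two features depends only on the total weight of the $k$ samples where the shortcut is wrong.
Two applications of the Cauchy--Schwarz inequality rule out a large total weight.
As no competing classifier is built, there is no need for a large $B$ to keep its norm small, and the theorem follows for every $B\geq2$.

\section{Shortcut learning in perception tasks via the nearest point}
\label{sec:main}

\paragraph{Setup.}
We work in the linear perception task of \citet{puli2023}.
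The label $y$ is uniform on $\{-1,1\}$.
The shortcut $z$ equals $y$ with probability $\rho\in(0,1)$ and $-y$ otherwise.
The covariates are
\begin{equation}\label{eq:dgp}
\mbx=[Bz,\;y,\;\mbdelta],\qquad \mbdelta\sim\cN(0,\mbI_{d-2})\ \text{ independent of }(y,z).
\end{equation}
Among $n$ independent samples, the \emph{shortcut group} is $S=\{i:z_i=y_i\}$ and the \emph{leftover group} is $L=\{i:z_i\neq y_i\}$, with $|L|=k$.
Writing $\mbg_i=y_i\mbdelta_i$, the signed samples $\mba_i=y_i\mbx_i$ are
\begin{equation}\label{eq:signed}
\mba_i=[B,\;1,\;\mbg_i]\quad(i\in S),\qquad\qquad \mba_i=[-B,\;1,\;\mbg_i]\quad(i\in L).
\end{equation}
The max-margin classifier $\mbw^*=[w_z^*,w_y^*,\mbw_e^*]$ minimizes the Euclidean norm $\|\mbw\|$ subject to $\ip{\mbw}{\mba_i}\geq1$ for all $i$.
Logarithms are natural.

\subsection{A shortcut of constant scale outweighs the stable feature}

Theorem~1 of \citet{puli2023} provides absolute constants $C_1,C_2,N_0>0$ for which the conditions
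\begin{equation}\label{eq:original}
n>N_0,\qquad 0<k<\frac n{10},\qquad d\geq C_1k\log(3n),\qquad B>C_2\sqrt{d/k}
\end{equation}
imply $Bw_z^*>w_y^*$ with probability at least $1-\frac1{3n}$.
We prove it in the following stronger form.

\begin{thm}\label{thm:main}
\mainstatement
\end{thm}

The complete proof is in Appendices~\ref{app:helpers} and~\ref{app:main}.
It starts from the classical fact that $\mbw^*$ is a positive multiple of $\mbv$, the shortest vector in the convex hull of the $\mba_i$.
Fix any representation $\mbv=\sum_i\lambda_i\mba_i$ as a convex combination, and call $q=\sum_{i\in L}\lambda_i$ the \emph{leftover weight}.
By \eqref{eq:signed}, with $\mbv_e=\sum_i\lambda_i\mbg_i$,
\begin{equation}\label{eq:ratio}
\mbv=[B(1-2q),\;1,\;\mbv_e],\qquad\text{so}\qquad
w_y^*>0\quad\text{and}\quad\frac{Bw_z^*}{w_y^*}=B^2(1-2q).
\end{equation}

For intuition, suppose that this ratio is at most $1$, and ignore lower-order terms.
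On the one hand, the two features then contribute at most $2$ to the inner product of $\mbv$ with the mean of the shortcut group.
That inner product is at least $\|\mbv\|^2$, so $\mbv$ is no longer than the mean noise in the group.
An average of more than $9k$ noise vectors has length at most about $\frac13\sqrt{d/k}$.
On the other hand, $B\geq2$ forces $q\geq\frac38$.
The mean leftover noise has length about $\sqrt{d/k}$, and the rest of the noise is too small in that direction to cancel it.
So $\mbv$ has length at least about $\frac38\sqrt{d/k}$.
\keypoint{The two bounds conflict because $\frac38>\frac13$.}

Three consequences follow.

\keypoint{First, Theorem~\ref{thm:main} contains the theorem of \citet{puli2023}.}
Take $C_1=13000$, $C_2=1/50$, and $N_0=10$.
Then \eqref{eq:original} gives $\sqrt{d/k}>100$ and hence $B>2$.
The original proof has $C_1>5\times10^6$ and $C_2\approx0.69$, so every choice of parameters that it covers is also covered here.

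\keypoint{Second, some lower bound on the scale is necessary.}
The ratio in \eqref{eq:ratio} never exceeds $B^2$.
For $0<B\leq1$, no training set gives $Bw_z^*>w_y^*$.

\keypoint{Third, a shortcut of constant scale does harm without overparameterization.}
This extends Corollary~1 of \citet{puli2023}, and their observation about test accuracy, to all $B\geq2$.

\begin{corr}\label{corr:under}
Let $B\geq2$, let $d=\tau n$ with $\tau\in(0,1)$, and let $0<k\leq \tau n/(13000\log(3n))$.
With probability at least $1-\frac1{3n}$, the max-margin classifier has $Bw_z^*>w_y^*$ and its test accuracy on the leftover group is below $\frac12$.
\end{corr}

\section{Toward the exact scale at which the shortcut wins}
\label{sec:threshold}

The previous section leaves a gap between $B\leq1$ and $B\geq2$.
Where does the preference switch?
If $\mbv$ weighted all samples equally, then $q$ would be $k/n$ and the ratio in \eqref{eq:ratio} would be $B^2(1-2k/n)$.
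With enough noise dimensions, this guess decides which feature wins.

\begin{thm}\label{thm:threshold}
\thresholdstatement
\end{thm}

The proof, in Appendix~\ref{app:threshold}, compares $\mbv$ with the mean of all the samples in place of the mean of the shortcut group.
Theorem~\ref{thm:main} does not depend on it.
Since $1-2k/n$ is the training average of $y_iz_i$, \keypoint{the shortcut wins in this regime exactly when its squared scale times its empirical correlation with the label exceeds one.}

\section{Related work}

The closest work is \citet{puli2023}, which contains the only other proof of their theorem that we know.
We keep two of its ideas: the summed leftover noise is a direction that tells the groups apart, and averaging many margin constraints suppresses noise.
They use the first to construct a classifier and the second to construct a dual point.
In contrast, we apply both to the optimizer itself.
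This removes the two auxiliary programs, the two constructions, and the tuning of their coefficients.
We also normalize the direction and use the textbook independence of a Gaussian sample mean from its residuals.
The cross terms then become scalar Gaussians, which removes the sub-exponential estimates for inner products.

\citet{sagawa2020} explain shortcut learning in overparameterized models by the low cost, in norm, of memorizing a small group; their stable feature is noisy.
\citet{nagarajan2021} allow a perfect stable feature and bound the shortcut weight through the norms needed to separate the minority group and the whole dataset.
Our comparison of two group means is a form of this geometric skew.
\citet{bayat2024} give an asymptotic result for regularized logistic regression in a variant of \eqref{eq:dgp}, and \citet{holstege2026} study max-margin classification in a similar model after whitening.
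\citet{lai2024} characterize group-wise errors of interpolators when $d\geq n$.
These results concern other estimators or regimes than Theorem~\ref{thm:main}.

The link between optimal separating hyperplanes and nearest points is classical \citep{wolfe1976,bennett2000}.
It is the geometric form of duality for support vector machines, and Lemma~\ref{lem:nearest} includes its short proof.
\citet{alavi2026} uses convex combinations of samples to identify max-margin classifiers in a shortcut model without noise coordinates.
When the dimension grows and the sample size stays fixed, the geometry of the convex hull simplifies \citep{hall2005}, and the limiting dual problem can be reduced to the total weights of the groups \citep{nakayama2026}.
That limit suggests the guess $q\approx k/n$ in Section~\ref{sec:threshold}.
Our arguments control the noise along one or two directions only, so they also apply when $d<n$.

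\section{Discussion}

In the linear perception task, the max-margin classifier's preference between the two features is set by one number, the leftover weight of the nearest point.
Ruling out a large leftover weight proves the theorem of \citet{puli2023} and shows what each hypothesis does.
The bounds on $k/n$ and $B$ supply the constants $\frac13$ and $\frac38$.
The bound on $d$ makes $\sqrt{d/k}$ dominate the largest of $n$ scalar Gaussians.

We have not optimized the constant $13000$ or the power of $\eta$.
Like the original theorem, ours does not reach the experiment of \citet{puli2023}, where $d/k$ is about $3$.
The independence of the mean and the residuals is special to Gaussian noise, so other noise distributions would need a substitute for Lemma~\ref{lem:gauss}.
The rest of the argument is deterministic.

\begin{thebibliography}{13}

\bibitem[Alavi(2026)]{alavi2026}
A.~Alavi.
Peel, don't whack: Partial coverage, imperfect validators, and intervention-based shortcut mitigation.
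arXiv:2611.28701, 2026.

\bibitem[Bayat et~al.(2024)]{bayat2024}
R.~Bayat, M.~Pezeshki, E.~Dohmatob, D.~Lopez-Paz, and P.~Vincent.
The pitfalls of memorization: When memorization hurts generalization.
arXiv:2412.07684, 2024.

\bibitem[Bennett and Bredensteiner(2000)]{bennett2000}
K.~P. Bennett and E.~J. Bredensteiner.
Duality and geometry in SVM classifiers.
In \emph{International Conference on Machine Learning}, 2000.

\bibitem[Geirhos et~al.(2020)]{geirhos2020}
R.~Geirhos, J.-H. Jacobsen, C.~Michaelis, R.~Zemel, W.~Brendel, M.~Bethge, and F.~A. Wichmann.
Shortcut learning in deep neural networks.
\emph{Nature Machine Intelligence}, 2:665--673, 2020.

\bibitem[Hall et~al.(2005)]{hall2005}
P.~Hall, J.~S. Marron, and A.~Neeman.
Geometric representation of high dimension, low sample size data.
\emph{Journal of the Royal Statistical Society, Series B}, 67(3):427--444, 2005.

\bibitem[Holstege et~al.(2026)]{holstege2026}
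F.~Holstege, B.~Wouters, N.~van Giersbergen, and C.~Diks.
Whitening improves robustness to spurious correlations in linear probes.
arXiv:2609.39177, 2026.

\bibitem[Lai and Muthukumar(2024)]{lai2024}
K.-W. Lai and V.~Muthukumar.
Sharp analysis of out-of-distribution error for ``importance-weighted'' estimators in the overparameterized regime.
arXiv:2405.06546, 2024.

\bibitem[Nagarajan et~al.(2021)]{nagarajan2021}
V.~Nagarajan, A.~Andreassen, and B.~Neyshabur.
Understanding the failure modes of out-of-distribution generalization.
In \emph{International Conference on Learning Representations}, 2021.

\bibitem[Nakayama(2026)]{nakayama2026}
Y.~Nakayama.
Outliers and the hard-margin linear SVM in high-dimension, low-sample-size settings.
arXiv:2611.13869, 2026.

\bibitem[Puli et~al.(2023)]{puli2023}
A.~Puli, L.~Zhang, Y.~Wald, and R.~Ranganath.
Don't blame dataset shift! Shortcut learning due to gradients and cross entropy.
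In \emph{Advances in Neural Information Processing Systems 36}, 2023.
Numbering and constants refer to arXiv:2308.12553.

\bibitem[Sagawa et~al.(2020)]{sagawa2020}
S.~Sagawa, A.~Raghunathan, P.~W. Koh, and P.~Liang.
An investigation of why overparameterization exacerbates spurious correlations.
In \emph{International Conference on Machine Learning}, 2020.

\bibitem[Soudry et~al.(2018)]{soudry2018}
D.~Soudry, E.~Hoffer, M.~S. Nacson, S.~Gunasekar, and N.~Srebro.
The implicit bias of gradient descent on separable data.
\emph{Journal of Machine Learning Research}, 19(70):1--57, 2018.

\bibitem[Wolfe(1976)]{wolfe1976}
P.~Wolfe.
Finding the nearest point in a polytope.
\emph{Mathematical Programming}, 11:128--149, 1976.

\end{thebibliography}

\appendix

\section{Appendix: Proofs of Theorem~\ref{thm:main}, Corollary~\ref{corr:under}, and Theorem~\ref{thm:threshold}}

Throughout, condition on all the pairs $(y_i,z_i)$.
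Then $S$ and $L$ are fixed, and the $\mbg_i$ are independent $\cN(0,\mbI_m)$ vectors with $m=d-2$.
Our bounds hold for every such conditioning with $|L|=k$, so they also hold given only $|L|=k$.
For a nonempty set $T$ of samples, write $\mbmu_T=\frac1{|T|}\sum_{i\in T}\mbg_i$; this vector is nonzero almost surely.

\subsection{Helper lemmas}\label{app:helpers}

Both lemmas are standard, and we prove them for completeness.

\begin{lemma}[Nearest point]\label{lem:nearest}
Let $\mbv$ be the shortest vector in the convex hull of $\mba_1,\dots,\mba_n$.
Then $\|\mbv\|\geq1$, every $\mba$ in the hull satisfies $\|\mbv\|^2\leq\ip{\mbv}{\mba}$, and $\mbw^*=\mbv/\|\mbv\|^2$.
\end{lemma}

\begin{proof}
The second coordinate of $\mbv$ is $1$, so $\|\mbv\|\geq1$.
On $[0,1]$, the function $s\mapsto\|\mbv+s(\mba-\mbv)\|^2$ is smallest at $0$, so its derivative there, $2\ip{\mbv}{\mba-\mbv}$, is nonnegative.
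In particular, $\mbv/\|\mbv\|^2$ meets the margin constraints.
Any $\mbw$ that meets them has $1\leq\ip{\mbw}{\mbv}\leq\|\mbw\|\|\mbv\|$.
Thus $\|\mbw\|\geq1/\|\mbv\|$, with equality only for $\mbw=\mbv/\|\mbv\|^2$.
\end{proof}

\begin{lemma}[Gaussian means and residuals]\label{lem:gauss}
Fix a nonempty set $T$, a sample $i$, and $t>0$.
For either choice of sign, each of the inequalities
\[
\pm\left(\sqrt{|T|}\,\|\mbmu_T\|-\sqrt m\right)\leq t,
\qquad\qquad
\pm\ip{\frac{\mbmu_T}{\|\mbmu_T\|}}{\mbg_i-\ind[i\in T]\,\mbmu_T}\leq t
\]
fails with probability at most $e^{-t^2/2}$.
\end{lemma}

\begin{proof}
The vector $\mbg=\sqrt{|T|}\,\mbmu_T$ is standard Gaussian, so $\E e^{s\|\mbg\|^2}=(1-2s)^{-m/2}$ for $s<\frac12$.
Markov's inequality with $s=(1-c^{-2})/2$ bounds $\Pr(\|\mbg\|>c\sqrt m)$ for $c>1$, and $\Pr(\|\mbg\|<c\sqrt m)$ for $0<c<1$, by
\[
c^m e^{-m(c^2-1)/2}\leq e^{-m(c-1)^2/2},
\]
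where we used $c\leq e^{c-1}$.
Take $c=1\pm t/\sqrt m$; the lower tail is empty if $t\geq\sqrt m$.

The residual $\mbg_i-\ind[i\in T]\mbmu_T$ and the mean $\mbmu_T$ are jointly Gaussian.
Their cross-covariance is zero (for $i\in T$ it is $\mbI_m/|T|-\mbI_m/|T|$), so they are independent.
The residual has covariance $\mbI_m$ or $(1-1/|T|)\mbI_m$.
Given $\mbmu_T$, the inner product in the statement is therefore a centered Gaussian $\xi$ of variance at most $1$, and $\Pr(\pm\xi>t)\leq e^{-t^2}\E e^{\pm t\xi}\leq e^{-t^2/2}$.
\end{proof}

\subsection{The nearest point favors the shortcut}\label{app:main}

We use the notation
\[
R=\sqrt{m/k},\qquad t=2\sqrt{\log(3n)},\qquad
\mbu=\frac{\mbmu_L}{\|\mbmu_L\|},\qquad \mbr_i=\mbg_i-\ind[i\in L]\,\mbmu_L .
\]

\begin{thmone}
\mainstatement
\end{thmone}

\begin{proof}
Since $n>10$, we have $t>3$.
The bound on $d$ gives $m\geq3250kt^2-2\geq57^2kt^2$, so $R\geq57t$.
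By Lemma~\ref{lem:gauss}, with $|L|=k\geq1$ and $|S|>9k$, the $n+2$ inequalities
\begin{equation}\label{eq:event}
\|\mbmu_S\|\leq\frac{R+t}{3},\qquad\quad
\|\mbmu_L\|\geq R-t,\qquad\quad
\ip{\mbu}{\mbr_i}\geq-t\quad(1\leq i\leq n)
\end{equation}
all hold, except with probability at most $(n+2)e^{-t^2/2}=\frac{n+2}{9n^2}\leq\frac1{3n}$.

Assume \eqref{eq:event}, and suppose that $Bw_z^*\leq w_y^*$.
Write the nearest point as $\mbv=\sum_i\lambda_i\mba_i=[B(1-2q),1,\mbv_e]$, as in \eqref{eq:ratio}.
By Lemma~\ref{lem:nearest}, $B^2(1-2q)\leq1$.
Since $B\geq2$, this gives $q\geq\frac38$.

\emph{Upper bounding the norm with the shortcut group.}
The mean $[B,1,\mbmu_S]$ of the shortcut group lies in the hull.
Lemma~\ref{lem:nearest} and Cauchy--Schwarz give
\[
\|\mbv\|^2\leq B^2(1-2q)+1+\ip{\mbv_e}{\mbmu_S}\leq2+\|\mbv\|\,\|\mbmu_S\| .
\]
Dividing by $\|\mbv\|\geq1$,
\begin{equation}\label{eq:upper}
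\|\mbv\|\leq2+\tfrac13(R+t).
\end{equation}

\emph{Lower bounding the norm with the leftover group.}
We have $\mbv_e=q\mbmu_L+\sum_i\lambda_i\mbr_i$, where the $\lambda_i$ are nonnegative and sum to $1$.
Projecting on the unit vector $\mbu$,
\begin{equation}\label{eq:lower}
\|\mbv\|\geq\ip{\mbu}{\mbv_e}\geq q\|\mbmu_L\|-t\geq\tfrac38(R-t)-t .
\end{equation}

Together, \eqref{eq:upper} and \eqref{eq:lower} give $R\leq41t+48<57t$, a contradiction.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{corr:under}]
The bound on $k$ gives both $k<n/10$ and $d\geq13000k\log(3n)$, so Theorem~\ref{thm:main} applies.
On a fresh leftover sample, the margin is $w_y^*-Bw_z^*+\ip{\mbw_e^*}{y\mbdelta}$.
Given the training data, this is a possibly degenerate Gaussian.
When $Bw_z^*>w_y^*$ its mean is negative, so it is nonnegative with probability below $\frac12$.
\end{proof}

\subsection{Locating the threshold for the scale}\label{app:threshold}

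\begin{thmtwo}
\thresholdstatement
\end{thmtwo}

\begin{proof}
Keep the notation above.
Let $\kappa=k/n$ and $\theta=(1-B^{-2})/2$, and let $\mbmu$ be the mean of all the $\mbg_i$.
Here $\eta=|\kappa-\theta|<1$ and $t^2>2$.
The bound on $d$ gives $m\geq324\eta^{-4}k\log(3n)$, that is, $t\leq\eta^2R/9$.
By Lemma~\ref{lem:gauss}, except with probability at most $\frac{3n+2}{9n^2}\leq\frac1{2n}$, we have for all $i$
\[
\|\mbmu\|\leq R+t,\qquad
\|\mbmu_L\|\geq R-t,\qquad
\left|\ip{\mbu}{\mbr_i}\right|\leq t,\qquad
\ip{\mbmu}{\mbg_i-\mbmu}\geq-t\|\mbmu\| .
\]
Assume these inequalities.
By \eqref{eq:ratio}, we must show that $q<\theta$ if and only if $\kappa<\theta$.
If this fails, then $\kappa<\theta\leq q$ or $q<\theta<\kappa$.
In both cases $|q-\kappa|\geq\eta$.

Apply Lemma~\ref{lem:nearest} to the mean $[B(1-2\kappa),1,\mbmu]$ of all the signed samples:
\[
\ip{\mbv_e}{\mbv_e-\mbmu}\leq2B^2(1-2q)(q-\kappa)\leq2 .
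\]
For the last step, in the first case $B^2(1-2q)\leq1$ and $0<q-\kappa\leq1$, and in the second case the product is negative.
Averaging with the weights $\lambda_i$ also gives $\ip{\mbmu}{\mbv_e-\mbmu}\geq-t\|\mbmu\|$.
Subtracting,
\[
\|\mbv_e-\mbmu\|^2\leq2+t(R+t)\leq3tR\leq\tfrac13\eta^2R^2 .
\]
However, $\mbv_e-\mbmu=(q-\kappa)\mbmu_L+\sum_i(\lambda_i-\frac1n)\mbr_i$ and $\sum_i|\lambda_i-\frac1n|\leq2$.
Projecting on $\mbu$,
\[
\|\mbv_e-\mbmu\|\geq\eta(R-t)-2t\geq\eta R-3t\geq\tfrac23\eta R .
\]
Since $\frac49>\frac13$, the last two displays contradict each other.
\end{proof}

\end{document}
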